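# The exact price of asymptotic linearity at a flat face in affine models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gafarov (2025) estimates the bounds on a set-identified parameter by a regularized linear program. In units of $n^{-1/2}$, the bias $b_n$ and the uniform Bahadur–Kiefer remainder $r_n$ of that estimator satisfy $b_nr_n=O(1)$. This paper determines how small the product can be for an arbitrary estimator. The answer depends on a smoothing constant $\Gamma(F)$ of the standardized optimal face $F$, defined through the Hilbert–Schmidt norm of the Hessian. There are three results. (i) Fix the dimension, assume the linear independence constraint qualification, and measure the remainder in root mean square. Among consistent estimators with vanishing remainder, the best limit of $b_nr_n$ over small neighborhoods of a given distribution is exactly $\Gamma(F)/\sqrt2$. (ii) In a Gaussian model with known covariance, known feasible set, and affine influence functions, the same constant gives upper and lower bounds for every sample size and dimension. Up to universal constants, the lower bound also holds for remainders bounded only in probability. (iii) For faces invariant under coordinate sign changes, the squared $\ell_{4/3}$ radius determines $\Gamma(F)$ within a factor of four. For high-dimensional cubes the ratio of the two tends to $3/8$. For the maximum of $k$ uncorrelated standardized means, the optimal product is bounded in $k$, while the Euclidean penalty gives at least order $\sqrt k$ in the Gaussian model.

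## 1. Introduction

Standard errors are easy to compute when an estimator behaves like a sample average. Bounds in affine moment inequality models are values of linear programs, and their sample analogs lose this property when the optimum is attained on a whole face.

Gafarov (2025) restores the property by adding $\mu_n\|\theta\|^2$ to the objective. In units of $n^{-1/2}$, the penalty causes a bias of order $\mu_n\sqrt n$, and the estimator differs from a sample average by a remainder of order $1/(\mu_n\sqrt n)$. The method is intended for models with many parameters, although its theory keeps the dimension fixed. It is natural to ask whether another penalty, or an estimator of a different kind, could improve this exchange between bias and remainder.

I answer this question with an exact constant. Let $F$ be the optimal face, measured in standard deviations of the associated influence functions. Let $\Gamma(F)$ be the smallest uniform error with which the support function of $F$ can be approximated from above by a function whose Hessian has Hilbert–Schmidt norm at most one.

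First, $\Gamma(F)/\sqrt2$ is an efficiency bound for the product of bias and root mean square remainder (Theorem 2). The result is asymptotic and holds in fixed dimension under the linear independence constraint qualification (LICQ) and a moment condition. It covers all consistent estimators with vanishing remainder and all influence functions. An estimator tuned to a given distribution comes arbitrarily close to the bound on a small neighborhood of that distribution. At Gaussian distributions, a version for affine influence functions and remainders in probability shows that the rate in Gafarov (2025) cannot be improved.

Second, the bound has a finite-sample form in a Gaussian model with known covariance and an estimated objective (Theorem 3). Among estimators with affine influence functions and a given remainder, one convex penalty minimizes the conservative bias at all parameter values at once. This holds up to an additive term that stays bounded as the remainder shrinks. Regularization is therefore the right method in that model, but the penalty and the centering matter.

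Third, I evaluate the constant (Theorem 4). For faces invariant under sign changes it is governed by the $\ell_{4/3}$ radius. For high-dimensional cubes I find its exact asymptotic value, which comes from Epanechnikov smoothing with a data-dependent bandwidth. For intersection bounds with $k$ uncorrelated standardized moments it does not grow with $k$.

The lower bounds concern estimators that are uniformly linear around a nonrandom center. They do not restrict confidence sets built in other ways, such as test inversion.

Section 2 gives the setup, examples, and related work. Section 3 states the main results, and Section 4 applies them in high dimensions. Section 5 concludes. All proofs are in the Appendix.

Throughout, $Z$ is a standard Gaussian vector and $\Sigma$ ranges over positive semidefinite matrices. The Euclidean, $\ell_q$, operator, and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_q$, $\|\cdot\|_{op}$, and $\|\cdot\|_{HS}$. For a nonempty compact convex set $F$, the support function is $h_F(x)=\max_{u\in F}x'u$ and the Gaussian width is $w(F)=Eh_F(Z)$.

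## 2. Setup, motivating examples, and related literature

### 2.1 Flat faces and linear representations

The data $W_1,\dots,W_n$ are i.i.d. copies of a random $k\times(d+1)$ matrix $W$, which I treat as a vector in $\mathbb R^p$. For a coefficient matrix $M=(A\mid c)$, let

$$v(M)=\min\{\theta_1: A\theta\le c\}.$$

Some rows may be equalities, and the inequalities include box constraints on $\theta$. The parameter of interest is $v(P)=v(M_P)$, where $M_P=E_PW$. Fix a distribution $P_0$ with mean $M_0$ and covariance matrix $\Omega$, possibly singular.

**Assumption 1.** $E_{P_0}\|W\|^{2+\varepsilon}<\bar M$ for some $\varepsilon>0$ and $\bar M<\infty$.

**Assumption 2.** Near $M_0$, either $v=\min_{j\le J}v_j$ or $v=\max_{j\le J}v_j$. The functions $v_j$ are twice continuously differentiable, and $v_j(M_0)=v(M_0)$.

Assumption 2 holds, with a minimum over the optimal vertices, whenever the identified set is nonempty and satisfies LICQ at each of its points (Lemma 1). Define the *standardized face*

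$$F=\operatorname{conv}\{\Omega^{1/2}\nabla v_j(M_0):j\le J\}.$$

The distance between two of its vertices is the standard deviation of the difference between the corresponding influence functions. In the regular case $F$ is a point.

**Definition 1.** A possibly randomized estimator $\hat v$ has a *$(b,r)$-representation* on a class $\mathcal P$ if, for each $P\in\mathcal P$, there are a number $m_P$ and a mean-zero function $\psi_P\in L^2(P)$ such that

$$\sqrt n(\hat v-m_P)=\frac1{\sqrt n}\sum_{i=1}^n\psi_P(W_i)+R_P,\qquad 0\le\sqrt n\,(v(P)-m_P)\le b,\qquad E_PR_P^2\le r^2 .$$

The representation is *affine* if every $\psi_P$ is affine in $W$. It is *weak* if the last condition is replaced by $P(|R_P|>r)\le1/8$.

Both $m_P$ and $\psi_P$ may depend on $n$. Adding a constant to $\hat v$ shifts the bias, so only the length $b$ of its range matters. After such a shift, the expansion in Gafarov (2025) is a weak affine representation with $b_n=O(\mu_n\sqrt n)$ and $r_n=O(1/(\mu_n\sqrt n))$.

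### 2.2 Motivating examples

**Example 1 (Estimated objective).** Let $K\subset\mathbb R^p$ be a known compact convex set and let $v(M)=\min_{\vartheta\in K}M'\vartheta$. For a polytope $K$, this is a model with one estimated inequality, $E[W'\vartheta]\le\theta_1$. Suppose that $W\sim N(M,\Omega)$, with $\Omega$ known and nonsingular and $M\in\mathbb R^p$ unrestricted. Put

$$X=-\sqrt n\,\Omega^{-1/2}\bar W,\qquad x=-\sqrt n\,\Omega^{-1/2}M,\qquad F=\Omega^{1/2}K .$$

Then $X\sim N(x,I)$ and $-\sqrt n\,v(M)=h_F(x)$.

**Example 2 (Box).** In the nonregular high-dimensional simulation design of Gafarov (2025), $F$ is a box. It has one half-width $\sigma$ and $d-3$ half-widths $\sigma/\sqrt{d-3}$, where $\sigma=0.1$.

**Example 3 (Intersection bounds).** Let $v(P)=\max_{j\le k}E_PW_j$, with all $k$ means equal at $P_0$. Then $F=\Omega^{1/2}\Delta_k$, where $\Delta_k$ is the probability simplex.

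### 2.3 Review of existing results

Shapiro (1991) derives the non-Gaussian limit of the sample value at a flat face. Hirano and Porter (2012) rule out regular and locally unbiased estimators at such points. Doss and Sethuraman (1989) show that removing bias can force the variance to diverge. These are the closest earlier lower bounds known to me. They do not quantify the remainder of an estimator that accepts a given bias.

Existing smoothing methods give upper bounds for particular choices, such as the quadratic penalty of Gafarov (2025) and the softmax of Chen, Austern, and Syrgkanis (2023). Cho and Russell (2024) use a nonvanishing random perturbation. Voronin (2025) obtains pointwise normality by sample splitting, and uniform coverage from an envelope of bounds. Goff and Mbakop (2025) and Budanova and Mbakop (2026) invert feasibility tests. The last three papers do not rely on a uniform linear representation.

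In optimization, smoothing by a convex penalty is studied by Nesterov (2005), and smoothing by convolution by Duchi, Bartlett, and Wainwright (2012). Samakhoana and Grimmer (2025) characterize the optimal smoothings of support functions under a Lipschitz bound on the gradient, that is, an operator norm bound on the Hessian. The statistical problem leads to the Hilbert–Schmidt norm, which gives different optimal penalties and a different dependence on dimension.

Several tools below are borrowed. The link between a remainder and a Hessian is the second-order information inequality of Bhattacharyya (1946). Its converse uses the decomposition in Efron and Stein (1981). Building an extremal function from a martingale problem follows Pisier (1975) and Srebro, Sridharan, and Tewari (2011), and related control problems appear in Backhoff-Veraguas and Zhang (2024). The reduction to a hardest inscribed box follows Donoho, Liu, and MacGibbon (1990). The function used for boxes is a twice-integrated Barenblatt (1952) solution of the porous medium equation.

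## 3. Main results

### 3.1 The best smooth bound on a support function

Define

$$\Gamma(F)=\inf\Big\{\sup_x\,(f-h_F)(x):\ f\ge h_F,\ \nabla f\text{ is Lipschitz},\ \|\nabla^2f\|_{HS}\le1\text{ a.e.}\Big\}.$$

The extremal function is given by the recursion

$$f_0=h_F,\qquad f_{N+1}(x)=\sup_\Sigma\Big\{Ef_N(x+\Sigma^{1/2}Z)-\tfrac12\|\Sigma\|_{HS}\Big\}.\tag{1}$$

Say that a locally bounded Borel function $g$ has *upper curvature at most $L$* if $\operatorname{tr}(\Sigma\nabla^2g)\le L\|\Sigma\|_{HS}$ for every $\Sigma$, in the sense of distributions.

**Theorem 1.** *For every nonempty compact convex $F$, the sequence (1) increases to a convex function $f_F$ that attains the infimum defining $\Gamma(F)$, and $f_F(0)=\Gamma(F)$. If $g-h_F$ is bounded and nonnegative and $g$ has upper curvature at most $L>0$, then $g(x)\ge f_F(Lx)/L$ for almost every $x$.*

*Proof.* See Appendix A.2.

By convex duality, $f_F(x)=\max_{u\in F}\{x'u-\Psi_F(u)\}$ for a convex penalty with $-\Gamma(F)\le\Psi_F\le0$ on $F$. The best smooth bound is thus a regularized support function.

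### 3.2 Large-sample results

Let $\mathcal P_\delta$ consist of the distributions that satisfy the moment bound in Assumption 1 and whose mean and covariance are within $\delta$ of $M_0$ and $\Omega$.

**Theorem 2.** *Fix the dimension, and suppose that Assumptions 1 and 2 hold.*

*(a) Let $\delta>0$. If a sequence of estimators has $(b_n,r_n)$-representations on $\mathcal P_\delta$ with $b_n=o(\sqrt n)$ and $r_n\to0$, then*

$$\liminf_{n\to\infty}\,b_nr_n\ge\Gamma(F)/\sqrt2 .$$

*(b) For every $\eta>0$ there is $\delta>0$ with the following property. For every $b_n\to\infty$ with $b_n=o(\sqrt n)$, some sequence of estimators has $(b_n,r_n)$-representations on $\mathcal P_\delta$ for large $n$, with*

$$\limsup_{n\to\infty}\,b_nr_n\le\Gamma(F)/\sqrt2+\eta .$$

*(c) If $P_0$ is Gaussian, then (a) holds for weak affine representations, with $\Gamma(F)/8$ in place of $\Gamma(F)/\sqrt2$.*

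*Proof.* See Appendix A.4.

The estimator in (b) depends on $P_0$, as is usual when a local bound is shown to be sharp. The proofs of (a) and (c) use only vanishing perturbations of $P_0$ that leave the deterministic constraints unchanged.

The constant is positive unless $F$ is a point. In particular, (c) rules out a remainder $o(1/(\mu_n\sqrt n))$ in probability at bias $O(\mu_n\sqrt n)$ whenever $P_0$ is Gaussian and $F$ is not a point.

### 3.3 Finite-sample results in any dimension

For $r>0$, let $\beta_r(x)=(f_F-h_F)(\sqrt2\,rx)/(\sqrt2\,r)$. Its maximum is $\beta_r(0)=\Gamma(F)/(\sqrt2\,r)$.

**Theorem 3.** *In Example 1, the following hold for all $n$, $p$, and $r>0$.*

*(a) Every affine $(b,r)$-representation satisfies $\sqrt n(v(P)-m_P)\ge\beta_r(x)-2r$ at every $P$. In particular, $(b+2r)r\ge\Gamma(F)/\sqrt2$.*

*(b) The estimator*

$$\hat v=\min_{\vartheta\in K}\Big\{\bar W'\vartheta+\frac{\Psi_F(\Omega^{1/2}\vartheta)}{r\sqrt{2n}}\Big\}\tag{2}$$

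*has an affine representation with $m_P=E_P\hat v$, remainder $r$, and*

$$0\le\sqrt n(v(P)-m_P)\le\beta_r(x)+w(F)\quad\text{at every }P.$$

*(c) Every weak affine $(b,r)$-representation satisfies $(b+4r)r\ge\Gamma(F)/8$.*

*Proof.* See Appendix A.5.

Parts (a) and (b) differ by at most $w(F)+2r$ at each parameter value. The term $w(F)$ is the largest bias of the unregularized estimator and does not grow as $r\to0$.

### 3.4 The value of the constant

Let $\rho(F)=\max_{u\in F}\|u\|_{4/3}$.

**Theorem 4.**

*(a) For every $F$, $\Gamma(F)\le\frac32\rho(F)^2$. If $F$ is invariant under sign changes of the coordinates, then also $\Gamma(F)\ge\frac38\rho(F)^2$.*

*(b) For boxes $F=\prod_i[-a_i,a_i]$, the ratio $\Gamma(F)/\|a\|_{4/3}^2$ tends to $3/8$ as $\|a\|/\|a\|_{4/3}\to0$.*

*(c) The Euclidean unit ball in $\mathbb R^p$ has $\Gamma=\sqrt p/2$. A segment of length $s$ has $\Gamma=s^2/8$.*

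*(d) If $F=\sum_j[-a_j,a_j]$ for nonzero vectors $a_j$, then $\zeta/\pi\le\Gamma(F)\le\zeta/2$, where*

$$\zeta=\max_{\|\Sigma\|_{HS}\le1}\Big(\sum_j\sqrt{a_j'\Sigma a_j}\Big)^2 .$$

*(e) In Example 3 with unit variances and $k\ge2$,*

$$\Gamma(F)\le\min\big\{\tfrac32\|\Omega\|_{op},\ \sqrt{2\log k}\big\}.$$

*If $\Omega=I$, then $\Gamma(F)\ge1/4$. For some correlation matrix, $\Gamma(F)\ge\frac38\lfloor\log_2k\rfloor^{1/2}$.*

*Proof.* See Appendix A.6.

Part (d) covers a box-shaped face with an arbitrary covariance matrix.

**Remark 1.** The upper bound in (a) comes from an explicit penalty. If $\Psi_F(u)$ in (2) is replaced by $\frac32(\|u\|_{4/3}^2-\rho(F)^2)$, the estimator has an affine $(b,r)$-representation with

$$b=\frac{3\rho(F)^2}{2\sqrt2\,r}+w(F).$$

It is still the value of one convex program.

## 4. Effect of high dimensions

In Example 2, $\|a\|=\sqrt2\,\sigma$ and $\|a\|_{4/3}^2\sim\sigma^2\sqrt d$. By Theorem 4(b), the efficiency bound of Theorem 2 is therefore asymptotic to $3\sigma^2\sqrt d/(8\sqrt2)$ as $d\to\infty$.

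Two features of the usual construction can prevent it from reaching the bound. One is *plug-in centering*, meaning that $\hat v=\phi(\bar W)$ and $m_P=\phi(M_P)$ for the same function $\phi$. The other is the Euclidean penalty.

**Proposition 1.** *Consider Example 1.*

*(a) Every $(b,r)$-representation with plug-in centering and $r>0$ satisfies $(b+r)r\ge w(F)^2/4$, whatever $\phi$ is.*

*(b) Let $\Omega=I$ and $K=\Delta_k$. Let $\hat v$ equal $\min_K\{\bar W'\vartheta+tn^{-1/2}\|\vartheta\|^2\}$ plus a constant. With any centering, affine $(b_t,r_t)$-representations satisfy*

$$\liminf_{t\to\infty}\,(b_t+2r_t)r_t\ge(1-1/k)\sqrt{(k-1)/8}.$$

*Proof.* See Appendix A.7.

The table reports the product $br$ in Example 1 with $\Omega=I$, in the limit $r\to0$. The $o(1)$ terms refer to growing dimension.

| Face | Best possible | Any plug-in centering |
|---|---|---|
| $[-p^{-1/2},p^{-1/2}]^p$ | $(1+o(1))\,3\sqrt p/(8\sqrt2)$ | at least $p/(2\pi)$ |
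| $\Delta_k$ | between $1/(4\sqrt2)$ and $3/(2\sqrt2)$ | at least $(\frac12-o(1))\log k$ |

The last entry applies, for instance, to the softmax centered at its population value. By Proposition 1(b), the Euclidean penalty loses a factor of order $\sqrt k$ on the simplex even after it is recentered.

**Corollary 1.** *In Example 1, let $\Omega=I$ and $K=[-p^{-1/2},p^{-1/2}]^p$ with $p=p_n$. Affine representations with $b_n=o(\sqrt n)$ and $r_n\to0$ exist if and only if $p=o(n)$. With plug-in centering, they exist if and only if $p^2=o(n)$.*

*Proof.* See Appendix A.7.

A similar gap between plug-in and bias-corrected estimation is familiar for smooth functionals (Koltchinskii and Zhilova, 2021).

## 5. Conclusion

At a flat face, a uniform linear representation requires a bias inversely proportional to its remainder. Under the conditions of Theorem 2, the exact constant of proportionality is $\Gamma(F)/\sqrt2$. The regularized estimator of Gafarov (2025) has the optimal rate. In the Gaussian examples above, a change of centering or penalty improves the constant by a factor of order the square root of the dimension.

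Two cases remain open. One is a program with both multiple primal and multiple dual solutions, where Assumption 2 can fail. The other is the exact finite-sample bias when $w(F)$ is larger than $\Gamma(F)/r$.

## Appendix A. Detailed proofs

I write $h=h_F$ and $\Gamma=\Gamma(F)$. To *mollify* a function is to convolve it with a smooth symmetric probability density of small compact support. By Jensen's inequality, this operation preserves the property $g\ge h$.

### A.1 Relation between LICQ and Assumption 2

**Lemma 1.** *Suppose that the feasible set at $M_0$ is nonempty and that the active constraints have linearly independent gradients at each of its points. Then Assumption 2 holds with a minimum.*

*Proof.* Each vertex $\theta^j$ has exactly $d$ active constraints. For $M$ near $M_0$, solving these $d$ equations gives a feasible point $\theta^j(M)$ that is smooth in $M$.

The box constraints keep the feasible sets uniformly bounded near $M_0$. Let $M_\nu\to M_0$ and let $\theta_\nu$ be a vertex at $M_\nu$. Along a subsequence, $\theta_\nu$ converges and its active set is constant. The limit is feasible at $M_0$ and has at least $d$ active constraints, so it is some $\theta^j$. Thus $\theta_\nu=\theta^j(M_\nu)$ eventually.

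It follows that $v(M)=\min_j\theta^j_1(M)$ near $M_0$. By continuity, the vertices that are not optimal at $M_0$ can be dropped. ∎

### A.2 Proof of Theorem 1

Consider the property

$$Ef(x+\Sigma^{1/2}Z)\le f(x)+\tfrac12\|\Sigma\|_{HS}\quad\text{for all }x\text{ and }\Sigma.\tag{S}$$

Mollification preserves (S). Two further facts are used.

*Fact 1. If $\nabla f$ is Lipschitz and $f$ has upper curvature at most one, then (S) holds.* For smooth $f$, the derivative of $Ef(x+\sqrt t\,\Sigma^{1/2}Z)$ in $t$ is $\frac12E\operatorname{tr}(\Sigma\nabla^2f)\le\frac12\|\Sigma\|_{HS}$. The general case follows by mollification.

*Fact 2. If $f$ is convex and Lipschitz and satisfies (S), then $\nabla f$ is Lipschitz and $\|\nabla^2f\|_{HS}\le1$ a.e.* Mollify $f$ and apply (S) with $\Sigma=t\nabla^2f(x)$. Taylor's formula with $t\to0$ gives $\|\nabla^2f(x)\|_{HS}^2\le\|\nabla^2f(x)\|_{HS}$. The bound persists as the mollifier shrinks.

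By induction, $f_N$ increases with $N$, is convex, and satisfies

$$f_N(x+y)\le f_N(x)+h(y).\tag{3}$$

Also by induction, $f_N\le g$ for every $g\ge h$ that satisfies (S). The function $\|x\|^2/(2\sqrt p)$ plus a large constant is such a $g$, so the limit $f_F$ is finite. Moreover,

$$f_F\le g\quad\text{whenever }g\ge h\text{ satisfies (S).}\tag{4}$$

The limit satisfies (3), so it is Lipschitz and $h\le f_F\le h+f_F(0)$. It satisfies (S) by monotone convergence. By Fact 2 it is admissible in the definition of $\Gamma$, so $\Gamma\le f_F(0)$. By Fact 1 and (4), every admissible $f$ has $f(0)\ge f_F(0)$. Hence $\Gamma=f_F(0)$.

Finally, let $g$ be as in the theorem and let $\bar g$ be a mollification. Since $g$ is a Lipschitz function plus a bounded one, $\bar g$ has a bounded Hessian. The function $L\bar g(\cdot/L)$ dominates $h$ and satisfies (S) by Fact 1, so it dominates $f_F$. Shrinking the mollifier gives the last claim. ∎

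Recursion (1) shows that $\Gamma$ is monotone in $F$. The definition shows that $\Gamma$ is translation invariant. It also shows that $\Gamma(BF)\le\|B\|_{op}^2\Gamma(F)$ for every matrix $B$, by using $f_F(B'\cdot)$ and the following rescaling rule:

$$\text{if }\|\nabla^2f\|_{HS}\le L\text{ and }f-h\text{ takes values in an interval of length }b,\text{ then }\Gamma\le bL.\tag{5}$$

### A.3 Localization and remainders in probability

**Lemma 2.** *Let $g_n$ have upper curvature at most $L>0$ on balls that increase to $\mathbb R^p$. Suppose that $-o(1)\le g_n-h\le b+o(1)$, uniformly on compact sets. Then $\Gamma\le bL$.*

*Proof.* A subsequence converges weak-$*$ in $L^\infty$ of every ball. Its limit $g$ has upper curvature at most $L$, and $0\le g-h\le b$ a.e. By Theorem 1, $f_F(Lx)/L\le h(x)+b$ a.e. By continuity this holds at $x=0$. ∎

A remainder that is bounded only in probability gives no control of the estimator's mean. The next lemma constructs a substitute for the mean.

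**Lemma 3.** *Let $X\sim N(x,I)$, let $T$ be a possibly randomized statistic, and let $r>0$. Suppose that for each $x$ in an open set $O$ there is an affine function $\ell_x$ with $P_x(|T-\ell_x(X)|>r)\le1/8$. Suppose also that $\ell_x(x)$ is locally bounded in $x$. Then some function $g$ on $O$ has upper curvature at most $8r$ and satisfies $|g(x)-\ell_x(x)|\le2r$.*

*Proof.* For an affine function $\ell$, let $\pi_\ell(x)=P_x(|T-\ell(X)|>r)$. This is a Gaussian convolution of a function with values in $[0,1]$, and such a function has variance at most $1/4$. Differentiating the Gaussian density and applying the Cauchy–Schwarz inequality gives

$$\|\nabla\pi_\ell\|\le1/2,\qquad\|\nabla^2\pi_\ell\|_{HS}\le1/\sqrt2 .$$

The third derivatives are also bounded uniformly in $\ell$ and $x$.

Call $\ell$ *admissible at $x$* if $\pi_\ell(x)<3/8$, and define

$$g(x)=\inf\{\ell(x)+10r\,\pi_\ell(x):\ \ell\text{ is admissible at }x\}.$$

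This function is upper semicontinuous. If $\ell$ is admissible at $x$, the Gaussian variable $\ell(X)-\ell_x(X)$ lies in $[-2r,2r]$ with probability greater than $1/2$. Its median $\ell(x)-\ell_x(x)$ therefore lies in the same interval. Since $\ell_x$ is admissible,

$$-2r\le g(x)-\ell_x(x)\le5r/4 .$$

Consequently, every $\ell$ that is within $r/4$ of the infimum at $x$ has $\pi_\ell(x)\le0.35$. Such an $\ell$ remains admissible on the open ball of radius $1/20$ around $x$.

Fix $\Sigma$, and let $\xi$ be $\Sigma^{1/2}$ times a vector of independent random signs. For small $t$, Taylor's formula gives

$$Eg(x+t\xi)\le\ell(x)+10r\,E\pi_\ell(x+t\xi)\le\ell(x)+10r\,\pi_\ell(x)+\frac{t^2}2\cdot\frac{10r}{\sqrt2}\|\Sigma\|_{HS}+Ct^3 ,$$

where $C$ does not depend on $x$ or $\ell$. Taking the infimum over these $\ell$ replaces the first two terms on the right by $g(x)$. Now integrate against a nonnegative test function supported in $O$, divide by $t^2/2$, and let $t\to0$. The upper curvature is at most $10r/\sqrt2<8r$. ∎

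### A.4 Proof of Theorem 2

Changing the signs of $v$ and $\hat v$, and then shifting $\hat v$, preserves $(b,r)$. Since $\Gamma(-F)=\Gamma(F)$, I may assume that $v=\max_jv_j$. Then, uniformly on compact sets,

$$\big(v(M_0+\epsilon\,\Omega^{1/2}x)-v(M_0)\big)/\epsilon\to h(x)\quad\text{as }\epsilon\downarrow0.\tag{6}$$

For (a) and (c), take any finite $\kappa>\liminf b_nr_n$ and pass to a subsequence with $b_nr_n\le\kappa$. Increase $b_n$ to $\max\{b_n,\min(\kappa/r_n,n^{1/4})\}$, and then increase $r_n$ to $\kappa/b_n$. Now $b_nr_n=\kappa$, $b_n\to\infty$, and $\epsilon_n=b_n/\sqrt n\to0$.

**Part (a).** Fix $\eta>0$. There is a bounded function $S(W)\in\mathbb R^p$ with

$$E_0S=0,\qquad E_0[WS']=\Omega^{1/2},\qquad\|E_0SS'\|_{op}\le1+\eta .$$

To construct it, write $W-M_0=\Omega^{1/2}Y$, where $E_0YY'$ is the projector $\Pi$ onto the range of $\Omega$. Let $Y_c$ be the centered version of $Y1\{\|Y\|\le c\}$. Both $E_0YY_c'$ and $E_0Y_cY_c'$ tend to $\Pi$ as $c\to\infty$. For large $c$, take $S=(E_0YY_c')^{-1}Y_c$, with the inverse computed on the range of $\Pi$.

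Let $dP_\tau=(1+\tau'S)\,dP_0$. For small $\tau$ this distribution belongs to $\mathcal P_\delta$ and has mean $M_0+\Omega^{1/2}\tau$. The scores $s_i=S(W_i)/(1+\tau'S(W_i))$ have mean zero under $P_\tau$. For small $\tau$ their covariance has operator norm at most $1+2\eta$.

The function $e_n(\tau)=E_\tau\hat v$ is a polynomial. For every symmetric matrix $B$,

$$\operatorname{tr}(B\nabla^2e_n(\tau))=E_\tau[\hat v\,Q],\qquad Q=\sum_{i\ne j}s_i'Bs_j .$$

There are no diagonal terms because the density is linear in $\tau$. Hence $Q$ is orthogonal to every function of a single observation, including the unknown influence function. Also, $E_\tau Q^2\le2n^2(1+2\eta)^2\|B\|_{HS}^2$. Only the remainder contributes to $E_\tau[\hat vQ]$, so

$$\|\nabla^2e_n(\tau)\|_{HS}\le\sqrt{2n}\,(1+2\eta)\,r_n .$$

On $\|x\|<\epsilon_n^{-1/2}$, put $g_n(x)=1+(e_n(\epsilon_nx)-v(M_0))/\epsilon_n$. For large $n$ its Hessian has Hilbert–Schmidt norm at most $\sqrt2(1+2\eta)\kappa$. Definition 1 gives

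$$-(b_n+r_n)\le\sqrt n\,(e_n(\tau)-v(P_\tau))\le r_n .$$

Together with (6), this shows that $-o(1)\le g_n-h\le1+o(1)$ on compact sets. Lemma 2 yields $\Gamma\le\sqrt2(1+2\eta)\kappa$, which proves (a).

**Part (c).** Generate the data as $W_i=M_0+\Omega^{1/2}Y_i$ with $Y_i\sim N(\tau,I)$ and $\|\tau\|<\epsilon_n^{1/2}$. These distributions belong to $\mathcal P_\delta$ for large $n$. The residuals $Y_i-\bar Y$ are independent of $X=\sqrt n\,\bar Y$, and their law does not depend on $\tau$. Thus $T=\sqrt n(\hat v-v(M_0))$ is a randomized function of $X$.

Lemma 3 gives a function $\tilde g_n$ with upper curvature at most $8r_n$ such that $\tilde g_n(\sqrt n\,\tau)$ is within $2r_n$ of $\sqrt n(m_{P_\tau}-v(M_0))$. By (6), Lemma 2 applies to $g_n(x)=1+\tilde g_n(b_nx)/b_n$ with $b=1$ and $L=8\kappa$. Hence $\Gamma\le8\kappa$.

**Part (b).** *Step 1: the estimator.* Let $\mathbf v=(v_1,\dots,v_J)'$, let $D$ be its Jacobian at $M_0$, and let $U=D\Omega^{1/2}$. Then $h(x)=\max_j(Ux)_j$. For $y\in\mathbb R^J$, define

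$$G_0(y)=\inf_x\big\{f_F(x)+\max_j(y-Ux)_j\big\}.$$

This function is convex and satisfies $0\le G_0(y)-\max_jy_j\le\Gamma$, so it is Lipschitz. Since $G_0(y+U\xi)\le f_F(x+\xi)+\max_j(y-Ux)_j$ for every $x$, the map $\xi\mapsto G_0(y+U\xi)$ satisfies (S).

Fix $\eta'>0$. Mollifying $G_0$ and using Fact 2 gives a function $G$ with bounded derivatives of orders one to three such that, for all $y$,

$$0\le G(y)-\max_jy_j\le\Gamma+\eta',\qquad\|U'\nabla^2G(y)U\|_{HS}\le1 .$$

Multiply the first-order Taylor remainder of $\mathbf v$ at $M_0$ by $\chi((M-M_0)/\delta)$. Here $\chi$ is smooth, equals one on the unit ball, and vanishes outside the ball of radius two. This extends $\mathbf v$ from the ball of radius $\delta$ to $\mathbb R^p$, with bounded second derivatives and Jacobian $D+O(\delta)$. Set

$$t_n=\frac{b_n}{\sqrt n\,(\Gamma+2\eta')},\qquad\phi_n(M)=t_nG(\mathbf v(M)/t_n),\qquad\hat v=\phi_n(\bar W).$$

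Below, $C$ does not depend on $n$, $P$, or small $\delta$.

*Step 2: the bias.* Take $m_P=E_P\hat v$. The functions $\phi_n$ are uniformly Lipschitz, so $\sqrt n\,|m_P-\phi_n(M_P)|\le C$. On $\mathcal P_\delta$, the quantity $\sqrt n(m_P-v(P))$ therefore lies in an interval of length $b_n(\Gamma+\eta')/(\Gamma+2\eta')+2C$. This is at most $b_n$ for large $n$, and a constant shift of $\hat v$ gives the required sign.

*Step 3: the remainder.* Take the linear term to be the Hájek projection. Let $W_1^*,W_2^*$ be independent copies of $W_1,W_2$. Let $\Delta$ be the mixed second difference of $\hat v$ under these two replacements. In the orthogonal Hoeffding decomposition $\hat v=\sum_I\hat v_I$, we have $E\Delta^2=4\sum_{I\supset\{1,2\}}E\hat v_I^2$. By symmetry,

$$ER_P^2=n\sum_{|I|\ge2}E\hat v_I^2\le\frac n4\binom n2E\Delta^2\le\frac{n^3}8E\Delta^2.\tag{7}$$

Put $B_n(M)=D'\nabla^2G(\mathbf v(M)/t_n)D$. The chain rule gives

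$$\|t_n\nabla^2\phi_n-B_n\|_{HS}\le C\delta+o(1),\qquad\|B_n(M)-B_n(\tilde M)\|_{HS}\le C\min\{1,\|M-\tilde M\|/t_n\}.$$

Let $V_i=W_i-W_i^*$, let $\bar W^-=n^{-1}\sum_{i\ge3}W_i$, and let $N$ be the sum of the norms of $W_1,W_1^*,W_2,W_2^*$. The variable $n^2\Delta$ is an average of $V_1'\nabla^2\phi_nV_2$ over points within $N/n$ of $\bar W^-$. Hence

$$\big|n^2t_n\Delta-V_1'B_n(\bar W^-)V_2\big|\le C\|V_1\|\|V_2\|\big(\delta+o(1)+\min\{1,N/(nt_n)\}\big).$$

The product $\|V_1\|\|V_2\|$ has a bounded moment of order $2+\varepsilon$, and $nt_n\to\infty$. By Hölder's inequality, the right side has $L^2$ norm at most $C\delta+o(1)$, uniformly on $\mathcal P_\delta$.

Write $\Omega_P$ for the covariance of $W$ under $P$. Since $V_1$, $V_2$, and $\bar W^-$ are independent,

$$E(V_1'B_nV_2)^2=4E\operatorname{tr}(B_n\Omega_PB_n\Omega_P)\le4(1+C\delta).$$

The last step uses $\Omega^{1/2}B_n\Omega^{1/2}=U'\nabla^2G\,U$. Substitution into (7) gives

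$$r_n\le\frac{1+C\delta+o(1)}{\sqrt{2n}\,t_n}=\frac{(\Gamma+2\eta')(1+C\delta+o(1))}{\sqrt2\,b_n}.$$

Choose $\eta'$ small, and then $\delta$ small. ∎

### A.5 Proof of Theorem 3

Let $T=-\sqrt n\,\hat v$, $m(x)=-\sqrt n\,m_P$, and $L=\sqrt2\,r$. Then $0\le m-h\le b$. As in Appendix A.4, $T$ is a randomized function of $X$. An affine representation approximates it by an affine function of $X$ with mean $m(x)$.

(a) The function $g(x)=E_xT+r$ is smooth, and $m\le g\le m+2r$. For symmetric $B$ and $Z=X-x$,

$$\operatorname{tr}(B\nabla^2g(x))=E_x[T(Z'BZ-\operatorname{tr}B)].$$

The quadratic factor is orthogonal to affine functions and has variance $2\|B\|_{HS}^2$. Thus $\|\nabla^2g\|_{HS}\le L$. Theorem 1 gives $m(x)+2r\ge f_F(Lx)/L=h(x)+\beta_r(x)$.

(b) Here $T=f(X)$ with $f=f_F(L\,\cdot)/L$. Jensen's inequality and (3) give $h(x)\le E_xT\le f(x)+w(F)$. Let $T=\sum_jT_j$ be the Hermite expansion in $X-x$. Then

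$$\sum_{j\ge2}ET_j^2\le\frac12\sum_jj(j-1)ET_j^2=\frac12E\|\nabla^2f(X)\|_{HS}^2\le r^2 .$$

(c) Let $g$ be the function from Lemma 3. Then $0\le g+2r-h\le b+4r$, and Lemma 2 gives $\Gamma\le8r(b+4r)$. ∎

### A.6 Proofs of Theorem 4 and Remark 1

**Upper bound in (a).** Let $q(x)=\|x\|_4^2/6$. For $x\ne0$, differentiation gives

$$0\preceq\nabla^2q(x)\preceq\operatorname{diag}(x_i^2)/\|x\|_4^2 .$$

The matrix on the right has Hilbert–Schmidt norm one, so $q$ satisfies (S). With $\rho=\rho(F)$, we have $q(x)+\frac32\rho^2\ge\rho\|x\|_4\ge h(x)$. Now (4) gives $\Gamma\le\frac32\rho^2$.

**Remark 1.** By convex duality,

$$\max_{u\in F}\{x'u-\tfrac32\|u\|_{4/3}^2\}=\inf_y\{q(x-y)+h(y)\}.$$

This function inherits (S) from $q$, satisfies (3), and lies between $h-\frac32\rho^2$ and $h$. After $\frac32\rho^2$ is added, the proof of Theorem 3(b) applies to it.

**Lower bound in (a).** A convex set invariant under sign changes contains the box $\prod_i[-|u_i|,|u_i|]$ for each of its points $u$. By monotonicity, it is enough to treat a box with half-widths $a_i>0$. Put $A=\sum_ia_i^{4/3}$, so that $A^{3/2}=\|a\|_{4/3}^2$.

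Let $\omega$ be the convolution of $|y|$ with the Epanechnikov kernel:

$$\omega(y)=\tfrac38+\tfrac34y^2-\tfrac18y^4\quad\text{for }|y|\le1,\qquad\omega(y)=|y|\quad\text{otherwise}.$$

It is convex and twice continuously differentiable, with

$$\omega''=\tfrac32(1-y^2)_+,\qquad\omega-y\omega'=\tfrac16(\omega'')^2,\qquad0\le\omega(y)-|y|\le\tfrac38 .$$

Define $H(0,x)=h(x)$ and, for $s>0$,

$$H(s,x)=\sum_is\,a_i^{4/3}\,\omega\big(x_i/(s\,a_i^{1/3})\big).$$

Then $h\le H(s,\cdot)\le h+\frac38As$, with equality on the right at $x=0$. The identity for $\omega$ gives

$$\partial_sH=\frac{s^2}6\,\|\nabla_x^2H\|_{HS}^2 .\tag{8}$$

Also, for every $L>0$,

$$\max_{s\ge0}\Big\{\frac38As-\frac{L^2s^3}{18}\Big\}=\frac{3A^{3/2}}{8L}.\tag{9}$$

Let $f$ be a mollification of $f_F$. Fix $L>1$, and choose $\epsilon>0$ with $1+2\epsilon\sqrt p<L$. The function

$$\Lambda(s,x)=f(x)+\epsilon\|x\|^2-H(s,x)+L^2s^3/18$$

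is continuous and coercive on $[0,\infty)\times\mathbb R^p$, so it has a minimizer. Suppose that $s>0$ there. The first-order condition in $s$ and (8) give $\|\nabla_x^2H\|_{HS}=L$. The second-order condition in $x$ gives $0\preceq\nabla_x^2H\preceq\nabla^2f+2\epsilon I$. Together they imply $L\le1+2\epsilon\sqrt p$, a contradiction.

The minimum is therefore at $s=0$, where $\Lambda\ge0$. Thus $\Lambda\ge0$ everywhere. Setting $x=0$ and using (9) gives $f(0)\ge3A^{3/2}/(8L)$. Shrink the mollifier and let $L\downarrow1$.

**Part (b).** Only the upper bound remains. Fix $\epsilon\in(0,1)$ and $s_0>0$. Put $\gamma=\epsilon/\|a\|^2$ and $\Phi(s,x)=H(s,x)-s^3/18$, and define

$$f(x)=\frac1\gamma\log\int_{s_0}^\infty e^{\gamma\Phi(s,x)}\,\frac{\gamma s^2}6\,ds .$$

Let $E_s$ denote expectation under the normalized integrand. Then

$$\nabla^2f=E_s\nabla_x^2H+\gamma\operatorname{Cov}_s(\nabla_xH).$$

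Since $\|\nabla_xH\|\le\|a\|$, the second term has Hilbert–Schmidt norm at most $\epsilon$. For the first term, (8) gives

$$E_s\|\nabla_x^2H\|_{HS}^2-1=E_s\Big[\frac{6\,\partial_s\Phi}{s^2}\Big]=e^{-\gamma f}\int_{s_0}^\infty\partial_s\big(e^{\gamma\Phi}\big)\,ds\le0 .$$

Hence $\|\nabla^2f\|_{HS}\le1+\epsilon$.

The bound $H\ge h$ gives $f-h\ge-s_0^3/18$. Equation (9) with $L^2=1-\epsilon$ gives

$$\Phi-h\le\frac{3A^{3/2}}{8\sqrt{1-\epsilon}}-\frac{\epsilon s^3}{18},\qquad\text{and so}\qquad f-h\le\frac{3A^{3/2}}{8\sqrt{1-\epsilon}}+\frac1\gamma\log\frac1\epsilon .$$

Apply (5) and let $s_0\downarrow0$ to obtain

$$\Gamma\le(1+\epsilon)\Big(\frac{3\|a\|_{4/3}^2}{8\sqrt{1-\epsilon}}+\frac{\|a\|^2}\epsilon\log\frac1\epsilon\Big).$$

Since $\epsilon$ is arbitrary, (b) follows.

**Part (c).** The function $\|x\|^2/(2\sqrt p)+\sqrt p/2$ dominates $\|x\|$ and satisfies (S), so $\Gamma\le\sqrt p/2$. Conversely, $\operatorname{tr}\nabla^2f_F\le\sqrt p$, so $f_F(x)-\|x\|^2/(2\sqrt p)$ is superharmonic. It is at least $\sqrt p/2$ on the sphere of radius $\sqrt p$, and hence also at the origin. The claim for segments is the case $p=1$, rescaled.

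**Part (d).** Here $h(x)=\sum_j|a_j'x|$. The first step of (1) gives

$$\Gamma\ge f_1(0)=\max_{t\ge0}\{\sqrt{2\zeta t/\pi}-t/2\}=\zeta/\pi .$$

For positive weights $t_j$ that sum to one, let $c_t=\|\sum_ja_ja_j'/t_j\|_{HS}$. The function $c_t/2+\sum_j(a_j'x)^2/(2c_tt_j)$ dominates $h$ and satisfies (S), so $\Gamma\le c_t/2$. By the minimax theorem,

$$\inf_tc_t=\max_{\|\Sigma\|_{HS}\le1}\ \inf_t\sum_j\frac{a_j'\Sigma a_j}{t_j}=\zeta .$$

**Part (e).** Since $\rho(\Delta_k)=1$, part (a) gives $\Gamma\le\frac32\|\Omega\|_{op}$. Next, let $f(x)=Eh(x+Z)$. The vertices of $F$ are unit vectors, so $0\le f-h\le w(F)\le\sqrt{2\log k}$. Bessel's inequality gives $\|\nabla^2f\|_{HS}=\|E[\nabla h(x+Z)Z']\|_{HS}\le1$. Hence $\Gamma\le\sqrt{2\log k}$.

If $\Omega=I$, then $F$ contains a segment of length $\sqrt2$, so $\Gamma\ge1/4$ by (c). Finally, let $m=\lfloor\log_2k\rfloor$. Take $\Omega$ to be the Gram matrix of the vertices of $[-m^{-1/2},m^{-1/2}]^m$, with repetitions if needed. Then $F$ is isometric to this cube, and (a) gives $\Gamma\ge\frac38\sqrt m$. ∎

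### A.7 Proofs of Proposition 1 and Corollary 1

**Proposition 1(a).** With plug-in centering, $T=f(X)$ and $m=f$. Thus $0\le f-h\le b$ and $Ef(x+Z)\le f(x)+r$ for every $x$. Iterating the last inequality $N$ times gives

$$\sqrt N\,w(F)\le Ef(\sqrt NZ)\le b+Nr .$$

Take $N=\lceil w(F)^2/(4r^2)\rceil$.

**Proposition 1(b).** Up to a constant, $T=\max_{u\in\Delta_k}\{X'u-t\|u\|^2\}$. Let $\bar X$ be the average of the coordinates of $X$, and let $Q=\sum_j(X_j-\bar X)^2$. The variable $4t(T-\bar X+t/k)$ lies in $[0,Q]$ and equals $Q$ once $t$ is large. It therefore converges to $Q$ in $L^2$. At $x=0$, the $L^2$ distance from $Q$ to the affine functions is $\sqrt{2(k-1)}$. Hence $\liminf4tr_t\ge\sqrt{2(k-1)}$.

The difference $E_xT-h(x)$ is at least $-t/k$ at $x=0$. It tends to $-t$ as $x_1\to\infty$ with the other coordinates fixed. Since $|E_xT-m(x)|\le r_t$, it follows that $b_t+2r_t\ge t(1-1/k)$. Multiply the two bounds. ∎

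**Corollary 1.** The cube lies in the unit ball, so Theorem 4 gives $\frac38\sqrt p\le\Gamma\le\frac12\sqrt p$. Also, $w(F)=\sqrt{2p/\pi}$. Necessity of the two conditions follows from Theorem 3(a) and Proposition 1(a).

If $p=o(n)$, apply Theorem 3(b) with $r_n=(p/n)^{1/4}$.

If $p^2=o(n)$, let $t=(p\sqrt n)^{1/2}$ and $f(x)=t+\max_{u\in F}\{x'u-t\|u\|^2\}$. Then $0\le f-h\le t=o(\sqrt n)$. The gradient of $f$ is $1/(2t)$-Lipschitz, so the first-order Taylor remainder of $f(X)$ at $x$ is at most $\|Z\|^2/(4t)$. Its $L^2$ norm is at most $(p+1)/(4t)\to0$. ∎
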